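# Predictive Memory of Time-Binned Spike Trains: A Universal Staircase and, for Log-Concave Intervals, Limiting Dimension One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binning a renewal spike train hides the position of each spike within its bin, so the binned train is generally not a renewal process. We determine what this costs a predictor. Let $M_\Delta(\varepsilon)$ be the least information about the past needed to predict at bin width $\Delta$ while losing at most $\varepsilon^2$ nats. For every one-dimensional integrate-and-fire neuron with smooth drift, additive white noise, finite threshold and reset, and finite interval variance, we prove that $M_\Delta(\Delta^\alpha)/\log(1/\Delta)\to f(\alpha)$ as $\Delta\to0$. The function $f$ does not depend on the neuron: it has slope one on $[0,1],[2,3],\dots$ and is flat in between. The limit is $mf(\alpha)$ for quantized Markov chains on $\mathbb R^m$ that satisfy smoothness, nondegeneracy, and recurrence conditions. In all these cases the statistical complexity eventually exceeds every multiple of $\log(1/\Delta)$. For renewal trains with a smooth, strictly log-concave interval density on a half-line that obeys an integrability condition, we also treat each fixed $\Delta$. The statistical complexity is then infinite, and the causal states have an exact dimension. This dimension tends to $1/2$ as $\Delta\to0$, and we compute its leading correction.

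## I. Introduction

Information-theoretic studies of neural activity usually begin by counting spikes in time bins [1]. Among the quantities then estimated is the statistical complexity $C_\mu$, the amount of history that an optimal predictor must store [2, 3]. To interpret such an estimate, one has to know how much of the memory belongs to the neuron and how much is due to the bins.

Marzen, DeWeese, and Crutchfield [4] proposed to read the structure of a spike train from the way its information measures scale with the bin width $\Delta$. They found $C_\mu\sim\log(1/\Delta)$ and gave numerical evidence that different integrate-and-fire mechanisms share informational properties. Their calculation replaces the binned train by a discrete-time renewal process. They point out that this is an approximation, because earlier counts help to locate the last spike inside its bin, and they expect it usually to underestimate $C_\mu$. The exact theories of renewal processes treat either intervals on a lattice [5] or perfectly observed event times [6]. Neither covers the binned train.

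The binned train is a hidden Markov process. Since Blackwell [7] it has been known that such processes can have a fractal set of predictive states. The meaningful quantities are then the predictive rate–distortion function [8] and the dimension of that set. For finite-state generators, Ref. [9] bounds coding cost from above by this dimension, and Refs. [10] relate the dimension to entropy and Lyapunov exponents. Rigorous results for low-dimensional filters use transversality [11] or separation [12]. Here the hidden position is continuous, the filter is in general infinite dimensional, and the process itself changes with $\Delta$.

We find that the approximation hides a universal law. Recording the bin of one more past spike costs about $\log(1/\Delta)$ nats. However, a spike's influence on the future shrinks by a factor of order $\Delta^2$ at each later spike. As the demanded accuracy increases, ranges in which one more spike must be resolved therefore alternate with ranges in which nothing new is needed. Memory grows as a staircase with mean slope $1/2$, and the logarithmic law of Ref. [4] is its first plateau.

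Section II fixes definitions and tools. Section III proves the staircase for a class of smooth, nondegenerate Markov chains. Section IV verifies the hypotheses for integrate-and-fire neurons and other models. Section V fixes $\Delta$ and finds the dimension of the causal states for log-concave intervals. Section VI discusses what remains open. Two appendices hold the longer estimates.

## II. Background

Let $X_t$ be the number of spikes of a stationary train in $[t\Delta,(t+1)\Delta)$. The past is $X_{:0}$ and the future is $X_{0:}$. The *causal state* of a past $x$ is $S(x)=\Pr(X_{0:}\mid x)$. The statistical complexity is $C_\mu(\Delta)=H[S]$, which is infinite unless $S$ is discrete. Logarithms are natural, $L=\log(1/\Delta)$, and $\|\cdot\|$ between probability laws is total variation. A renewal train has interspike interval (ISI) $T$ with density $\phi$, survival function $\Phi$, and firing rate $\mu$.

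The predictive rate–distortion function [8] is
$$
M_\Delta(\varepsilon)=\inf\big\{I[R;X_{:0}]\;:\;I[X_{:0};X_{0:}\mid R]\le\varepsilon^2\big\},
$$
where $R$ ranges over possibly randomized functions of the past. Taking $R=S$ shows that $M_\Delta(\varepsilon)\le C_\mu(\Delta)$. The distortion $I[X_{:0};X_{0:}\mid R]$ is the minimum of $\mathbb E\,\mathrm{KL}(S\|\hat S(R))$ over decoders $\hat S$. Our upper bounds use deterministic codes, so the results also hold with $H[R]$ as the cost.

We use Hilbert's projective metric, a standard tool for filters [13]:
$$
d_H(\beta,\beta')=\inf\{\log(C/c): c\beta\le\beta'\le C\beta,\ 0<c\le C\}.
$$
Let $\theta(K)\le1$ be the Lipschitz constant in $d_H$ of a nonnegative kernel $K$. It is submultiplicative. For positive $K$ put
$$
\delta(K)=\sup\log\frac{K(u,v)K(u',v')}{K(u,v')K(u',v)}.
$$
Birkhoff's theorem [14] says that the image of $K$ has diameter at most $\delta(K)$ and that $\theta(K)\le\tanh(\delta(K)/4)$. For probability laws, Hoeffding's lemma gives $\mathrm{KL}\le d_H^2/8$.

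The first lemma is the usual small-ball converse; compare Ref. [15].

**Lemma 1.** *Let $0<\gamma<1/2$, and let $G$ be a set of pasts with $\Pr(G)\ge1-\gamma$. Suppose that every subset of $G$ whose causal states have diameter at most $2\varepsilon/\gamma$ has probability at most $q$. Then $M_\Delta(\varepsilon)\ge(1-2\gamma)\log(1/q)-\log2$.*

*Proof.* Consider the event that $x\in G$ and $\|S(x)-\hat S(R)\|\le\varepsilon/\gamma$. By the Pinsker and Markov inequalities, it has probability at least $1-2\gamma$. Under the product of the marginals of $x$ and $R$, it has probability at most $q$. Apply data processing to its indicator. ∎

**Lemma 2.** *Let laws $P_z$ have densities with $\|\sqrt{p_z}-\sqrt{p_{z'}}\|_2\le H$ for all $z,z'$ in a set $D$. If $q,q'$ are probability measures on $D$ with $|dq'/dq-1|\le\eta$, then $\mathrm{KL}\big(\int P_z\,dq'\,\big\|\int P_z\,dq\big)\le4\eta^2H^2$.*

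*Proof.* The mixture densities satisfy $\bar p'-\bar p=\int(dq'/dq-1)(p_z-\bar p)\,dq$. By Cauchy–Schwarz,
$$
|\bar p'-\bar p|^2\le\eta^2\Big(\iint|p_z-p_{z'}|\,dq\,dq\Big)^2\le4\eta^2\,\bar p\iint(\sqrt{p_z}-\sqrt{p_{z'}})^2\,dq\,dq .
$$
Divide by $\bar p$, integrate, and bound KL by the chi-square divergence. ∎

## III. The Memory Staircase

For a renewal train, let $Z_0<Z_1<\cdots$ be the times elapsed since the past spikes, and let $Y$ list the future spike times. Then $Y,Z_0,Z_1,\dots$ is a Markov chain, and binning rounds its coordinates down to multiples of $\Delta$.

We work in this generality. Let $Y,Z_0,Z_1,\dots$ be a Markov chain in which $Y$ is a real sequence and $Z_k\in\mathbb R^m$. Write $Z_k=x_k+\Delta u_k$, with $x_k\in\Delta\mathbb Z^m$ and hidden *phase* $u_k\in[0,1)^m$. The observed past is $x=(x_0,x_1,\dots)$, and the observed future is the rounded sequence $Y^\Delta$.

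Let $\rho$ be the density of $Z_0$ and $g_k(z,z')$ the transition density from $Z_k$ to $Z_{k+1}$. Let $P_z$ be the law of $Y$ given $Z_0=z$, with density $p_z$ relative to a fixed measure. We assume the following.

- **(H1) Nondegenerate coupling.** For each $k$, the pair $(Z_k,Z_{k+1})$ lies almost surely in an open set $\Omega_k$ on which $\log g_k$ is $C^2$ and the $m\times m$ matrix $\partial_z\partial_{z'}\log g_k$ is invertible.
- **(H2) Regular predictions.** $Z_0$ lies almost surely in an open set $\Omega$ on which $\rho$ is positive and continuous and $z\mapsto\sqrt{p_z}$ is a $C^1$ map into $L^2$ with injective derivative.
- **(H3) Recurrence.** $\mathbb E|Z_k|=O(k+1)$, and there is a constant $\Gamma$ with the following property. Call step $k$ *tame* if $\log g_k$ is $C^2$ with $\|\partial_z\partial_{z'}\log g_k\|\le\Gamma$ on the ball of radius $1/\Gamma$ about $(Z_k,Z_{k+1})$. For each $r$, the index $J_r$ of the $r$th tame step has finite moments of all orders.

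By (H2), the unbinned causal states $P_z$ locally form an $m$-dimensional manifold.

**Theorem 1.** *Under (H1)–(H3), for every $\alpha>0$,*
$$
\lim_{\Delta\to0}\frac{M_\Delta(\Delta^\alpha)}{\log(1/\Delta)}=m\,f(\alpha),\qquad f(\alpha)=\sum_{k\ge0}\min\{1,(\alpha-2k)_+\}.\tag{1}
$$
*In particular, $C_\mu(\Delta)/\log(1/\Delta)\to\infty$.*

Since $f(\alpha)/\alpha\to1/2$, the mean slope is half the dimension of the unbinned state space.

We first describe the posterior. Put $K_j(u,v)=g_j(x_j+\Delta u,x_{j+1}+\Delta v)$. Conditioning on $Z_N$ makes the older observations irrelevant to $Z_0,\dots,Z_{N-1}$. So, for almost every past, the posterior density of $u_0$ is proportional to
$$
\rho(x_0+\Delta u)\,\beta_0(u),\qquad \beta_j=K_j\beta_{j+1}\quad(j<N).\tag{2}
$$
Here $\beta_N$ is a measure on the unit cube that depends on the past. It is finite whenever $K_{N-1}$ is bounded away from zero. We call the $\beta_j$ *messages*.

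**Lemma 3.** *Let $z^*=(z_0^*,\dots,z_{N+1}^*)$ satisfy $z_0^*\in\Omega$ and $(z_j^*,z_{j+1}^*)\in\Omega_j$ for $j\le N$. There are a neighborhood $U$ of $z^*$ and a constant $C$ such that the following holds for small $\Delta$. Let $x,x'$ be pasts whose first $N+2$ entries lie in $U$. Suppose $x_j=x_j'$ for $j<k$, where $k\le N$, and put $e=x_k'-x_k$. Then*
$$
\|S(x)-S(x')\|\ge C^{-1}\Delta^{2k}|e|,\tag{3}
$$
*and, if $k\ge1$,*
$$
\mathrm{KL}(S(x')\|S(x))\le C\Delta^{4k}(|e|+\Delta^2)^2.\tag{4}
$$

*Proof.* Take $U$ to be a product of small balls. Below, $o(1)$ is uniformly small once their radius and $\Delta$ are small. Let $G_j=\nabla_z\log g_j$, and let $B_j$ be the mixed Hessian at $(z_j^*,z_{j+1}^*)$.

Since $\log g_j$ is locally Lipschitz, $\log\beta_j$ oscillates by $O(\Delta)$ for $j\le N$. Hence the posterior density $q$ of $u_0$ is $1+o(1)$. For $j<N$, the posterior transition density
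$$
\pi_j(v|u)=K_j(u,v)\beta_{j+1}(v)/\beta_j(u)
$$
is $1+O(\Delta)$. The same statements hold for $x'$.

*Propagation.* Let $k\ge1$. We have
$$
\nabla\log\beta_{k-1}(u)=\Delta\int G_{k-1}(x_{k-1}+\Delta u,\,x_k+\Delta v)\,\pi_{k-1}(v|u)\,dv .
$$
The function $G_{k-1}$ oscillates by $O(\Delta)$ in $v$, so replacing $\pi_{k-1}$ by $1$ changes the right side by $O(\Delta^3)$. Put $r_j=\beta_j'/\beta_j$, scaling the primed messages so that $r_{k-1}(0)=1$. Then $r_j=1+O(\Delta)$ for $j<k$, and subtraction gives
$$
\nabla r_{k-1}=\Delta\big(B_{k-1}e+o(|e|)+O(\Delta^2)\big).
$$
For $j<k-1$ the two pasts have the same kernel. Thus $r_j(u)=\int r_{j+1}(v)\pi_j(v|u)\,dv$, and
$$
\nabla r_j(u)=\Delta\,\mathrm{Cov}_{\pi_j(\cdot|u)}\big(G_j(x_j+\Delta u,x_{j+1}+\Delta v),\ r_{j+1}(v)\big).
$$
Write the covariance as half the expected product of increments between two independent samples. The first argument has $v$-derivative $\Delta(B_j+o(1))$, and the uniform law has covariance matrix $I/12$. Induction gives, uniformly on the cube,
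$$
\nabla r_0=\Delta^{2k-1}\big(12^{1-k}B_0\cdots B_{k-1}e+o(|e|)+O(\Delta^2)\big).\tag{5}
$$
The ratio of the two posteriors is $r_0/\mathbb E_qr_0$. By (H2), $\sqrt{p_z}$ varies by $O(\Delta)$ in $L^2$ over a cell. Lemma 2 now gives (4).

*Detection.* The map $z\mapsto P_z$ is $C^1$ in total variation, with derivative $2\sqrt{p_z}\,\partial\sqrt{p_z}$. This derivative is injective, since nonnegativity forces $\partial\sqrt{p_z}$ to vanish where $p_z$ does. Bounded continuous functions of finitely many coordinates separate signed measures. So there is such a function $F$, with values in $\mathbb R^m$, for which $z\mapsto\mathbb E_zF(Y)$ has an invertible derivative $A$ at $z_0^*$. By bounded convergence, $\Psi(z)=\mathbb E_zF(Y^\Delta)$ has derivative $A+o(1)$.

For $k\ge1$, the expectations of $F$ under the two causal states differ by
$$
\frac{\mathrm{Cov}_q(\Psi(x_0+\Delta u),r_0(u))}{\mathbb E_qr_0}=\Delta^{2k}\big(12^{-k}AB_0\cdots B_{k-1}e+o(|e|)+O(\Delta^2)\big).
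$$
For $k=0$ they differ by $Ae+o(|e|+\Delta)$. The matrices are invertible, and $|e|\ge\Delta$ unless $e=0$. This proves (3). ∎

*Proof of Theorem 1.* Since $M_\Delta$ is monotone and $f$ is continuous, we may assume $2k-1<\alpha<2k+1$ for an integer $k\ge0$. Set $\varepsilon=\Delta^\alpha$ and $\omega=\Delta^{(\alpha-2k)_+}$, so that $\Delta^k\omega=\Delta^{f(\alpha)}$.

Fix $\gamma\in(0,1/2)$. Choose a compact set of points as in Lemma 3, with $N=k$, that has probability at least $1-\gamma$. Cover it by finitely many of the neighborhoods $U$. Call a past *good* if its initial entries lie in one of them. For small $\Delta$, good pasts have probability at least $1-\gamma$.

*Lower bound.* Take two pasts in the same $U$ whose states are within $2\varepsilon/\gamma$. If they disagreed before index $k$, then (3) would put their distance at least $C^{-1}\Delta^{2k-1}\gg\varepsilon$. So they agree before $k$. Then (3) and the boundedness of $U$ give $|x_k-x_k'|=O(\omega)$.

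The joint density of $Z_0,\dots,Z_k$ is bounded near $U$. Lemma 1 therefore applies with $q=O(\Delta^{mk}\omega^m)$, and
$$
\liminf M_\Delta(\varepsilon)/L\ge(1-2\gamma)\,mf(\alpha).
$$

*Upper bound on good pasts.* Suppose $k\ge1$. Record a neighborhood $U$ containing the past, the entries $x_0,\dots,x_{k-1}$, and the cube containing $x_k$ in a grid of side $c\omega$. This takes $O(\Delta^{-mf(\alpha)})$ codewords. Decode each codeword as the state of one past that produces it. Since $\Delta^{2k}\omega\le\varepsilon$ and $\Delta^{2k+2}=o(\varepsilon)$, Eq. (4) bounds the divergence by $\varepsilon^2/2$ when the constant $c$ is small.

Suppose $k=0$. Record the cube $D$ containing $Z_0$ in a grid made of whole cells, with side between $c\varepsilon$ and $2c\varepsilon$. This takes $O(\varepsilon^{-m})$ codewords. Decode $D$ as $\Pr(Y^\Delta\mid Z_0\in D)$. The good pasts then contribute distortion at most $\max_DI[Z_0;Y\mid Z_0\in D]$.

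To bound this, subdivide $D$ dyadically and apply the chain rule. The density $\rho$ is bounded above and below on these cubes, so Lemma 2 applies at each level with $\eta=O(1)$. Level $j$ contributes $O(4^{-j}c^2\varepsilon^2)$. The sum is at most $\varepsilon^2/2$ for small $c$.

*Upper bound on other pasts.* For small $\Delta$, a tame step has $\delta(K_j)\le\Gamma m\Delta^2$. Fix $r>\alpha/2$. List the entries of $x$ up to the end of the $r$th step whose kernel satisfies this inequality. By Birkhoff's theorem and (2), two pasts with the same list have states within Hilbert distance $(\Gamma m\Delta^2)^r=o(\varepsilon)$.

A standard prefix code for integers describes the list in at most $\Lambda L$ nats, where
$$
\Lambda=C\sum_{j\le J_r+1}\log(2+|Z_j|).
$$
This variable does not depend on $\Delta$, and it is integrable by (H3) and Cauchy–Schwarz. Adding one bit to say whether the past is good, we obtain
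$$
\limsup M_\Delta(\varepsilon)/L\le mf(\alpha)+\sup_{\Pr(E)\le\gamma}\mathbb E[\Lambda;E].
$$
Let $\gamma\to0$. The last assertion follows from $C_\mu\ge M_\Delta$, because $f$ is unbounded. ∎

## IV. Universality Across Neuron Models

**Corollary 1.** *Consider a renewal train with finite ISI variance. Suppose that $\log\phi$ is $C^2$, with nonzero second derivative, on an open set of full probability. Suppose also that $\sqrt\phi$ lies in the Sobolev space $H^1(a,\infty)$ for every $a>0$. Then (1) holds with $m=1$.*

*Proof.* Here $\rho=\mu\Phi$ and $g_k(z,z')=\phi(z'-z)$. The mixed derivative is $-(\log\phi)''$, which gives (H1).

The future depends on $z$ only through the next spike time, whose density is $\phi(z+y)/\Phi(z)$. Translation of an $H^1$ function is $C^1$ in $L^2$. A zero derivative would make $(\log\phi)'$ constant on an interval, which is excluded. This gives (H2). Tameness of successive steps is i.i.d., which gives (H3). ∎

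Gamma ISIs of every shape other than one satisfy these conditions. Shape one is the Poisson process, for which $M_\Delta=0$.

**Corollary 2.** *Let the membrane voltage obey $dV=F(V)\,dt+\sigma\,dW$, with $F$ smooth and $\sigma>0$. On reaching a finite threshold, the neuron spikes, waits a fixed time $\tau\ge0$, and restarts from a fixed finite voltage below threshold. If the ISI has finite variance, then (1) holds with $m=1$.*

Appendix B checks the hypotheses of Corollary 1. The result covers the perfect integrator with positive drift and the leaky and quadratic models, which are the three integrate-and-fire neurons of Ref. [4]. It also covers the exponential model.

The staircase does detect how many past spikes govern firing.

**Corollary 3.** *Let the ISIs form a stationary, exponentially mixing Markov chain of order $m-1\ge1$, with finite variance. Assume:*

1. *Blocks of $m-1$ and of $m$ consecutive ISIs have positive $C^2$ densities on the positive orthant.*
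2. *The density $p$ of $m$ consecutive ISIs has $\partial_1\partial_m\log p\ne0$ almost everywhere.*
3. *With $z$ the ages of the last $m$ spikes, $\rho$ is continuous and $z\mapsto\sqrt{p_z}$ is $C^1$ into $L^2$ on an open set of full probability.*

*Then (1) holds with this $m$.*

*Proof.* Let $Z_k$ hold the ages of the $k$th block of $m$ past spikes. In the log density of the spike times, spikes more than $m$ apart do not interact. Spikes exactly $m$ apart have mixed derivative $-\partial_1\partial_m\log p$. The mixed Hessian between adjacent blocks is therefore triangular, with almost surely nonzero diagonal. This gives (H1).

The same argument applies to $Z_0$ and the next $m$ spikes $y$. If the derivative of $\sqrt{p_z}$ vanished in some direction, the derivative of the log joint density in that direction would not depend on $y$. Invertibility of the mixed Hessian excludes this for almost every $z$. Injectivity is an open condition, so (H2) follows.

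Exponential mixing makes the tails of $J_r$ decay faster than any power under the stationary ISI law. The time-stationary law is obtained by length biasing, whose density is square integrable. This gives (H3). ∎

An example is a train whose log-ISIs form a stationary Gaussian autoregression of order exactly $m-1$. Then $\partial_1\partial_m\log p$ is a nonzero multiple of $1/(t_1t_m)$, and condition 3 follows by dominated convergence.

Two other settings discussed in Ref. [4] are also covered.

- *Alternating renewal processes.* Let the ISIs alternate between two distinct densities, each as in Corollary 1. For small $\Delta$, the empirical laws of the odd and even binned intervals reveal which density is current. Given this one bit, Theorem 1 applies with alternating $g_k$. Conditioning changes the rate by at most $\log2$ and the allowed distortion by a constant factor. So (1) holds with $m=1$.
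- *Quantized voltages.* A stationary Gaussian first-order autoregression on $\mathbb R^m$, with invertible coefficient and noise matrices, has a constant invertible mixed Hessian and satisfies (H1)–(H3). So (1) holds with $\Delta$ the amplitude resolution.

## V. Fixed Time Resolution

Theorem 1 refines the bins and the accuracy together. We now hold $\Delta$ fixed and let $\varepsilon\to0$.

Consider a renewal train with $\phi=e^\psi$ on $(\tau,\infty)$, where $\tau\ge0$, and $\phi=0$ elsewhere. Assume
$$
\psi\in C^2,\qquad\psi''<0,\qquad \mathbb E\sup_{T\le s\le T+A}\log^+\frac1{|\psi''(s)|}<\infty\quad\text{for all }A>0.\tag{6}
$$
Gamma and Weibull densities of shape greater than one satisfy (6), with any refractory period. So do sums of two or more independent exponentials, and so does the quadratic integrate-and-fire neuron reset to $-\infty$ (Appendix B).

Write $Z_k=\Delta(a_k+u_k)$, and call the counts $n_k=a_k-a_{k-1}$ *letters*. The past is $(a_0,n_1,n_2,\dots)$, and the ISIs are $T_k=\Delta(n_k+u_k-u_{k-1})$.

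Let $P^\circ$ be the law under which $u_0$ is uniform and independent of the ISIs. The phases perform a random walk on the circle with absolutely continuous steps, so the letters are stationary and ergodic under $P^\circ$. Given $a_0$, the true law has density proportional to $\Phi(\Delta(a_0+u_0))$ relative to $P^\circ$. This density is bounded above and away from zero.

Put $K_n(u,v)=\Delta\phi(\Delta(n+v-u))$, and let $K_w$ be the product of these kernels along a word $w$. Write $\theta(w)=\theta(K_w)$ and $\delta(w)=\delta(K_w)$. Let $h_\Delta$ be the entropy rate of the letters under $P^\circ$. By Kingman's subadditive theorem [16], the *forgetting rate*
$$
\chi_\Delta=-\lim_k\frac1k\log\theta(n_1\cdots n_k)
$$
exists almost surely. It equals both the limit and the supremum of $-\mathbb E^\circ\log\theta(n_1\cdots n_k)/k$.

**Theorem 2.** *Assume (6). For every $\Delta>0$, both $h_\Delta$ and $\chi_\Delta$ lie in $(0,\infty)$, and for almost every past $x$,*
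$$
\lim_{r\to0}\frac{\log\Pr\big(\|S-S(x)\|\le r\big)}{\log r}=\lim_{\varepsilon\to0}\frac{M_\Delta(\varepsilon)}{\log(1/\varepsilon)}=\frac{h_\Delta}{\chi_\Delta}=:d(\Delta).\tag{7}
$$
*In particular, the law of $S$ has no atoms and $C_\mu(\Delta)=\infty$. As $\Delta\to0$, with $h[T]$ the differential entropy of the ISI,*
$$
d(\Delta)=\frac12+\frac{2h[T]+\mathbb E\log|\psi''(T)|-\log12+o(1)}{4\log(1/\Delta)}.\tag{8}
$$

The numerator in (8) is unchanged by rescaling time. It depends only on the shape of the ISI density.

For a concrete picture, take $\phi(t)=te^{-t}$. A letter $n\ge1$ maps the message $e^{\Delta u}(1-y(u-\frac12))$ to a multiple of one of the same form, with $y$ replaced by $1/(n-y/12)$. Along nonzero counts, the state is thus a continued fraction in the past intervals. Each level contracts by about $1/(12n^2)$, and $n$ is typically of order $1/\Delta$.

*Proof.* We use total positivity [17]. For $u<u'$ and $v<v'$, define
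$$
K^{[2]}(u,u';v,v')=K(u,v)K(u',v')-K(u,v')K(u',v).
$$
Log-concavity gives $K_n^{[2]}\ge0$. By the Cauchy–Binet formula, these minors compose as kernels on the triangle $\{u<u'\}$. For a word $w$ of length $k$ and positive probability, set
$$
c(w)=\mathrm{Cov}^\circ(u_0,u_k\mid w)=\frac1{P^\circ(w)^2}\int_{u<u'}\int_{v<v'}(u'-u)(v'-v)\,K_w^{[2]} .
$$

*Step 1: comparison of scales.* Apply $K_w$ to $1$ and to $e^{tv}$, and let $t\to0$. This shows that $\mathbb E^\circ[u_k\mid w,u_0]$ oscillates by at most $\theta(w)$. Hence $c(w)\le\theta(w)$.

Call a letter $n$ *regular* if $\Delta(n-1)>\tau$. For such a letter, $K_n\asymp1$ and $K_n^{[2]}\asymp(u'-u)(v'-v)$. Fix $b$ such that $b-2$ is regular. With constants independent of $w$,
$$
K_{bwb}\asymp P^\circ(w),\qquad K^{[2]}_{bwb}\asymp P^\circ(w)^2c(w)(u'-u)(v'-v).\tag{9}
$$
Consequently,
$$
\theta(bwb)\le\delta(bwb)\le Cc(w)\le C\theta(w).\tag{10}
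$$

Since $\theta(b)<1$, we have $\chi_\Delta>0$. Appendix A proves that $\mathbb E^\circ\log c(n_1\cdots n_k)\ge-Ck$. So $c>0$ on words of positive probability, and $\chi_\Delta<\infty$. Also, under $P^\circ$,
$$
0<H[n_1\mid u_0]\le h_\Delta\le H[n_1]<\infty.\tag{11}
$$

*Step 2: the states are ordered.* Consider pasts whose prefixes have positive probability and in which some regular letter recurs infinitely often. Birkhoff contraction defines their messages uniquely up to scale, and (2) defines their causal states. Order these pasts lexicographically.

Fix an integer $J$ with $J\Delta>\tau$. Let $s(x)$ be the probability, given $x$, that the next $J$ bins are empty. It is the posterior mean of $\zeta(Z_0)$, where $\zeta(z)=\Phi(z+J\Delta)/\Phi(z)$. The hazard rate is zero below $\tau$ and strictly increasing above $\tau$. So $-\zeta'$ is bounded below by a positive constant on bounded sets.

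We claim that $s$ is nonincreasing. This is clear for pasts with different $a_0$. Otherwise, suppose $x$ and $x'$ first differ at $n_j<n_j'$. Their messages at level $j-1$ are mixtures of $\phi(\Delta(y-u))$ over $y\in[n_j,n_j+1]$ and $y\in[n_j',n_j'+1]$, respectively. By log-concavity,
$$
W(u,u')=\beta(u)\beta'(u')-\beta(u')\beta'(u)\ge0\qquad(u<u').
$$
The inequality is strict if both letters are regular. The shared letters act on $W$ through $K^{[2]}$, which preserves its sign. At level zero, symmetrizing the difference of posterior means gives
$$
s(x)-s(x')\ge c_{a_0}\frac{\int_{u<u'}(u'-u)\,W}{\int\beta\int\beta'}\ge0,\tag{12}
$$
with $c_{a_0}>0$. This proves the claim.

*Step 3: balls and cylinders.* Fix a typical past $x$, and let $p$ be the word before its first $b$. Consider large $k$ with $n_k=n_{k+1}=b$. Write $n_1\cdots n_k=pbwb$, and let $\mathcal C_k$ be the set of pasts that share $a_0,n_1,\dots,n_k$ with $x$. By (10), all states of $\mathcal C_k$ lie within $Cc(w)$ of $S(x)$.

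Now continue this prefix by each of the four constant tails with letters $b-2$, $b-1$, $b+1$, $b+2$. The first two resulting pasts lie below $x$, and the other two lie above it. By (9) and (12), the values of $s$ within each pair differ by at least a constant times $c(p)c(w)$. Every past outside $\mathcal C_k$ is separated from $x$ in the order by one of these pairs. Therefore, for some $c_x>0$ independent of $k$,
$$
\{\|S-S(x)\|<c_x\,c(w)\}\subset\mathcal C_k\subset\{\|S-S(x)\|\le Cc(w)\}.
$$

By (10) and Kingman's theorem, $c(w)=e^{-\chi_\Delta k+o(k)}$. By the Shannon–McMillan–Breiman theorem for countable alphabets of finite entropy [18], $\Pr(\mathcal C_k)=e^{-h_\Delta k+o(k)}$. The admissible $k$ have positive density, so ratios of consecutive ones tend to one. This gives the first limit in (7).

*Step 4: memory.* Given $\gamma>0$, there is a set of pasts of probability at least $1-\gamma$ on which $\Pr(\|S-S(x)\|\le r)\le r^{d-\gamma}$ for all $r$ below a common threshold. Lemma 1 gives the lower bound on $M_\Delta$.

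For the upper bound, record $a_0,n_1,\dots,n_k$ with $k=\lceil(1+\gamma)\log(1/\varepsilon)/\chi_\Delta\rceil$. The true density of $u_0$ is at most $1+\mu\Delta$. So the $L^1$ form of the Shannon–McMillan theorem bounds the cost by $h_\Delta k+o(k)$. By (10), with probability tending to one, this record fixes the state to within Hilbert distance $\varepsilon$.

If it does not, list further letters until $r=O(\log(1/\varepsilon))$ more copies of $b$ have appeared. This suffices by Birkhoff contraction. Each new letter equals $b$ with conditional probability bounded below, and each costs at most $C\log(3+T_j/\Delta)$ nats. So the extra code length has $L^2$ norm $O(r)$. By Cauchy–Schwarz, its expected contribution is $o(\log(1/\varepsilon))$. Letting $\gamma\to0$ completes (7).

*Step 5: small bins.* The entropy of an integer part is at least the differential entropy, so $H[n_1\mid u_0]\ge L+h[T]$. The step density equal to $P^\circ(n)/\Delta$ on the $n$th bin converges to $\phi$ almost everywhere. By log-concavity it is bounded by $Ce^{-ct}$. Dominated convergence gives $H[n_1]=L+h[T]+o(1)$, and (11) gives the same expansion for $h_\Delta$. Appendix A proves
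$$
\chi_\Delta=2L+\log12-\mathbb E\log|\psi''(T)|+o(1).\tag{13}
$$
Dividing gives (8). ∎

## VI. Conclusions

For the integrate-and-fire neurons of Corollary 2, the leading-order trade-off between memory, accuracy, and time resolution is independent of mechanism. A memory of $(1+o(1))\log(1/\Delta)$ is optimal for predictive losses between $\Delta^2$ and $\Delta^4$, which explains why the renewal approximation is useful. Each further factor of $\Delta^4$ in the loss requires one more interval. Gamma and alternating renewal trains follow the same staircase, while nondegenerate dependence on $m$ spikes multiplies its height by $m$. This universality is a different statement from the numerical collapse against the coefficient of variation in Ref. [4], which we have not addressed.

Under (6), the limits $\Delta\to0$ and $\alpha\to\infty$ give the slope $1/2$ in either order. We have not proved the fixed-$\Delta$ statement for $m>1$, or for densities that are not log-concave, such as the inverse Gaussian. There the ordering of states can fail, and rare intervals near an inflection point of $\log\phi$ might erase more history than typical ones do. Theorem 1 is unaffected by such rare intervals. Finally, $M_\Delta$ measures the information in a summary of the past. We have not required that the summary can be updated recursively.

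## Appendix A: The Forgetting Rate

All expectations here are under $P^\circ$, and (6) is assumed.

**Upper tails.** Let $\phi_*=\sup\phi$. Unimodality gives $\mathbb E|\psi'(T)|\le2\phi_*$. So the interval $I_y=\{t>\tau:|\psi'(t)|\le y\}$ has probability at least $1-2\phi_*/y$. Since $\int_{I_y}|\psi''|\le2y$, we get $\Pr(|\psi''(T)|>y^2)\le4\phi_*/y$. Together with (6), this makes $\log|\psi''(T)|$ integrable.

The window $[\Delta(n_1-1),\Delta(n_1+1)]$ contains $T_1$. It fails to lie in $I_y$ with probability at most $2\phi_*/y+4\phi_*\Delta$. For windows inside $I_y$,
$$
\delta(n)\le\Delta\big(\psi'(\Delta(n-1))-\psi'(\Delta(n+1))\big).
$$
Since $P^\circ(n)\le\phi_*\Delta$, summing over these windows gives $\sum P^\circ(n)\delta(n)/\Delta^2\le4\phi_*y$. Use Markov's inequality when $y<1/\Delta$, and $\theta\le1$ otherwise, to obtain
$$
P^\circ\big(\theta(n_1)>y^2\Delta^2\big)\le10\phi_*/y .\tag{A1}
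$$

**Lower bound in (13).** Fix a block length $\ell$ and a compact interval $I\subset(\tau,\infty)$. Call a block $w$ of $\ell$ letters *central* if every $\Delta n_j$ lies in $I$. Uniformly for such letters,
$$
K_n=P^\circ(n)(1+o(1)),\qquad K_n^{[2]}=P^\circ(n)^2\Delta^2|\psi''(\Delta n)|(u'-u)(v'-v)(1+o(1)).
$$
Since $\int_{u<u'}(u'-u)^2=1/12$, a central block satisfies
$$
\theta(w)\le\delta(w)=(1+o(1))\,12^{1-\ell}\Delta^{2\ell}\prod_j|\psi''(\Delta n_j)|.
$$
For other blocks, use $\log(\theta(w)/\Delta^{2\ell})\le\sum_j\log^+(\theta(n_j)/\Delta^2)$. The right side is uniformly integrable by (A1).

Now use $-\ell\chi_\Delta\le\mathbb E\log\theta(w)$. Let $\Delta\to0$, then $I\uparrow(\tau,\infty)$, and then $\ell\to\infty$. This proves the lower bound.

**A two-sample inequality.** Given $w=n_1\cdots n_k$, draw two independent phase sequences $U,U'$ from the posterior density $P_w$. Let $T_j,T_j'$ be the corresponding ISIs. Unconditionally, each has density $\phi$. Put $D_j=|U_j-U_j'|$, and sort each pair of phases to obtain sequences $u<u'$.

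Let $A_j\in[0,\infty]$ be the log cross-ratio of $K_{n_j}$ on the rectangle $[u_{j-1},u_{j-1}']\times[u_j,u_j']$. The minor on this rectangle is the product of its diagonal entries times $1-e^{-A_j}$. Define
$$
\xi_j=\frac{1-e^{-A_j}}{\Delta^2D_{j-1}D_j}.
$$
The Cauchy–Binet formula gives
$$
c(w)=\Delta^{2k}\int_{u<u'}P_w(u)P_w(u')\prod_{j=0}^kD_j^2\prod_{j=1}^k\xi_j .
$$
By total positivity, sorting cannot decrease $P_w(U)P_w(U')$. Each sorted pair has $2^{k+1}$ preimages, so its density is at most $2^{k+1}P_w(u)P_w(u')$. Hence
$$
c(w)\ge\Delta^{2k}\,\mathbb E\Big[\prod_{j=0}^k\frac{D_j^2}2\prod_{j=1}^k\xi_j\ \Big|\ w\Big].\tag{A2}
$$

**Control of the factors.** Let $\kappa(t)$ be the minimum of $1$ and $\inf\{|\psi''(s)|:t\le s\le t+2\max(1,\Delta)\}$. By (6), $\log\kappa(T)$ is integrable.

If $A_j$ is finite, it equals $\Delta^2D_{j-1}D_j$ times the mean of $|\psi''|$ over the rectangle. The center of the rectangle corresponds to the interval length $(T_j+T_j')/2$. So on at least half of the rectangle, the argument of $\psi''$ lies between $\min(T_j,T_j')$ and that value plus $2\Delta$. Using $1-e^{-A}\ge\frac12\min(A,1)$, we get, whether or not $A_j$ is finite,
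$$
\xi_j\ge\tfrac14\min(1,\Delta^{-2})\,\kappa(T_j)\kappa(T_j').\tag{A3}
$$

Next, $u_j$ is uniform and independent of the ISIs. The letters on its two sides are conditionally independent given $u_j$. They depend on it only through $u_j-T_j/\Delta$ and $u_j+T_{j+1}/\Delta$, respectively. Therefore
$$
I[u_j;w]\le2\iota,\qquad\iota=h[T+\Delta u]-h[T],
$$
where $u$ is uniform and independent of $T$. The quantity $\iota$ is finite, and it tends to zero with $\Delta$ by dominated convergence.

Apply the Donsker–Varadhan inequality to the conditional law of $(U_j,U_j')$, using $\iint|u-u'|^{-1/2}=8/3<e$. For any event $E$ determined by $w$, this gives
$$
\mathbb E[\log(1/D_j);E]\le8\iota+2P^\circ(E).\tag{A4}
$$
Jensen's inequality and (A2)–(A4) now show that $\mathbb E\log c(w)\ge-Ck$ at every fixed $\Delta$.

**Upper bound in (13).** Take $k=q\ell$. In (A2), condition also on both phases at all multiples of $\ell$. The $q$ blocks become independent. Let $\Xi_i$ be the conditional expectation of the product of the $\ell$ factors $\xi_j$ and the $\ell-1$ interior factors $D_j^2/2$ of block $i$. By Jensen's inequality and (A4), for small $\Delta$,
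$$
\mathbb E\log c(w)\ge-2kL-C(q+1)+\sum_{i=1}^q\mathbb E\log\Xi_i ,
$$
with $C$ independent of $\ell$.

On a central block, the interior phases have conditional density $1+o(1)$, and $\xi_j=|\psi''(\Delta n_j)|(1+o(1))$. Thus
$$
\Xi_i=(1+o(1))\,12^{1-\ell}\prod_j|\psi''(\Delta n_j)|.
$$
On other blocks, apply Jensen's inequality inside $\Xi_i$, followed by (A3) and (A4). Their contribution to $\mathbb E\log\Xi_i$ is at least $-o(1)-\eta_I$, uniformly in $i$ and $q$. Here $\eta_I\to0$ as $I\uparrow(\tau,\infty)$ with $\ell$ fixed.

Since $c\le\theta$, we may divide by $k$ and let $q\to\infty$, $\Delta\to0$, and $I\uparrow(\tau,\infty)$, in that order. The result is
$$
\limsup_{\Delta\to0}(\chi_\Delta-2L)\le\log12-\mathbb E\log|\psi''(T)|+C/\ell .
$$
Letting $\ell\to\infty$ completes (13). ∎

## Appendix B: Interval Densities of Integrate-and-Fire Neurons

**Proof of Corollary 2.** A refractory period only translates $\phi$, so take $\tau=0$. Let $V_r<V_{\rm th}$ be the reset and threshold. Let $\varpi(v)=\exp(2\sigma^{-2}\int^vF)$ be the speed density. The mean ISI is
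$$
\frac2{\sigma^2}\int_{V_r}^{V_{\rm th}}\frac1{\varpi(y)}\int_{-\infty}^y\varpi(v)\,dv\,dy .
$$
It is finite, so $1\in L^2(\varpi)$ on $(-\infty,V_{\rm th})$.

The diffusion killed at threshold has a self-adjoint semigroup $e^{-tA}$ on this space, with $A\ge0$. Its survival probability is $Q(t,v)=(e^{-tA}1)(v)$. By local elliptic regularity, evaluation at $V_r$ is continuous in the graph norm of $A$. The spectral theorem then shows that $\Phi(t)=Q(t,V_r)$ is analytic for $t>0$ and that $\phi''(t)=O(t^{-3})$ as $t\to\infty$.

Extend $1-Q$ by zero to $t\le0$. Below threshold, the extension is continuous and solves the backward equation in distributions. It is therefore smooth, by interior parabolic regularity. So $\phi$ is smooth on $\mathbb R$ and vanishes for $t\le0$.

If $\phi\phi''-\phi'^2$ vanished identically, analyticity would make $\phi$ exponential on $(0,\infty)$, contradicting $\phi(0)=0$. Hence $\phi>0$ and $(\log\phi)''\ne0$ outside a discrete subset of $(0,\infty)$.

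It remains to bound the Fisher information, for which we use a local form of Glaeser's inequality [19]. Put $N(t)=\sup_{|s-t|\le1}|\phi''(s)|$, which is integrable. For $|a|\le1$,
$$
0\le\phi(t+a)\le\phi(t)+a\phi'(t)+a^2N(t)/2 .
$$
Choosing $|a|=\sqrt{\phi/(\phi+N)}$, with the sign opposite to that of $\phi'$, gives $\phi'^2/\phi\le\frac94(\phi+N)$. Thus $\sqrt\phi\in H^1(\mathbb R)$, and Corollary 1 applies. ∎

**Condition (6) for sums of exponentials.** Let $T$ be a sum of at least two independent exponentials, possibly infinitely many, with finite mean. Let $\lambda,\lambda'$ be the first two rates. Let $\tilde\phi$ be the density of the sum with the first term removed. It is log-concave, and it is smooth and positive on $(0,\infty)$. Moreover $e^{\lambda't}\tilde\phi(t)$ is nondecreasing.

Put $a(t)=e^{\lambda t}\tilde\phi(t)$ and $\gamma=a'/a\ge-\lambda'$. Then
$$
r:=\psi'+\lambda=\frac{a(t)}{\int_0^ta},\qquad-\psi''=r(r-\gamma).
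$$
Log-concavity gives $a(s)\le a(t)e^{-\gamma(t)(t-s)}$, so $r\ge\gamma/(1-e^{-\gamma t})$. Therefore
$$
-\psi''(t)\ge\frac{\gamma^2}{4\sinh^2(\gamma t/2)}\ge t^{-2}e^{-|\gamma|t}.
$$
For $s\ge t$ we have $-\lambda'\le\gamma(s)\le r(s)\le\psi'(t)+\lambda$. Unimodality gives $\int(1+t)|\phi'|<\infty$. These bounds imply (6).

Finally, the time for a regular one-dimensional diffusion to reach an interior level from an entrance or reflecting endpoint is such a sum of exponentials [20]. Theorem 2 therefore applies to the quadratic integrate-and-fire neuron reset to $-\infty$, and to integrate-and-fire neurons with a reflecting barrier at the reset voltage.
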